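# Simulation algorithms for hierarchical Archimedean copulas without a completely monotone outer generator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mai (2019) simulated two-level hierarchical Archimedean copulas with a completely monotone outer generator, and left open how to remove that assumption and how to add further levels. We give two exact algorithms that address these questions. The first works on trees of any depth, under monotonicity conditions of finite order that contain both of Mai's conditions and the weaker sufficient condition of Rezapour (2015). In dimension $d$ with $L$ levels it takes $O(Ld\log d)$ operations, when certain univariate draws, function evaluations and inversions are counted at unit cost. The second covers every two-level hierarchical Archimedean copula, with no compatibility or smoothness assumption. It uses one univariate radial draw per group and requires access to one-sided derivatives of the generators.

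**Keywords:** copula, hierarchical Archimedean copula, simulation, $d$-monotone, order statistic property

**MSC:** 60E05, 60G55, 62H05, 65C10

## 1 Introduction

Hierarchical Archimedean copulas, which go back to [8], are built by inserting Archimedean copulas into one another along a tree. The result is a copula only if the generators are compatible. The classical sufficient conditions [2, 5, 10] come from frailty models. They therefore include a simulation algorithm, and they force all generators to be completely monotone. Rezapour [17] showed analytically that monotonicity of finite order suffices, see also Ressel [15].

Mai [9, Lemmas 3.1 and 3.3] obtained two algorithms for two-level copulas whose inner generators are monotone of finite order only. Both still start from a frailty, so the outer generator must be completely monotone. In particular, negative dependence between groups is excluded. Removing this assumption, which also obstructs further nesting, is posed as an open problem in [9, Section 4].

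Two recent papers come closest to this problem. Yang and Li [20] evaluate the density formula of [7] by automatic differentiation, which makes the conditional distribution method practical on arbitrary trees. One mixed derivative costs $O(d^3)$ operations in the worst case for fixed depth. This approach needs the derivatives in the density formula and does not account for singular components, which are common for generators of finite order. Herrmann, Hofert, Mailhot and Sadr [6] sample Morillas distortions [13] of copulas, for distortions that are absolutely monotone of all orders. This is again a frailty case.

The present article makes the following contributions.

- Theorem 3.3 gives a stochastic model and an exact algorithm on trees of any depth, under the conditions (O) and (I) of Section 2.2. No generator has to be completely monotone, smooth or strictly positive. Both lemmas of [9] are extended in this way.
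- The cost of this algorithm is almost linear in the dimension for fixed depth, given certain univariate draws. For nested Clayton copulas with a negative outer parameter, these are beta and gamma variables.
- Theorem 3.7 removes all compatibility conditions in the two-level setting of [9]. Whenever the nested expression is a copula, the theorem simulates it, including its singular components.

Section 2 collects the background and introduces the object that replaces the frailty. Section 3 contains the two algorithms, and Section 4 concludes.

## 2 Mathematical preliminaries and existing algorithms

Derivatives are right derivatives unless stated otherwise, and $f_{[k]}:=(-1)^kf^{(k)}$. We write $|\vec x|$ for the sum of the components of $\vec x$, and we put $x_+^0:=1_{\{x>0\}}$.

### 2.1 Mathematical background

A non-negative function $f$ on an open interval is *1-monotone* if it is non-increasing and right-continuous. For $n\ge2$ it is *$n$-monotone* if it is locally absolutely continuous and $-f'$ is $(n-1)$-monotone. The values of $f_{[0]},\dots,f_{[n-1]}$ at the right end point are defined as limits. A function $\gamma$ on $[0,b)$ is *$n$-alternating* if $\gamma(t)=\int_0^t\gamma'<\infty$ for an $(n-1)$-monotone $\gamma'\not\equiv0$.

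For $b\in(0,\infty]$, let $\Psi_n(b)$ consist of the functions on $[0,b)$ that are $n$-monotone on $(0,b)$ and satisfy $\psi(0)=\psi(0+)=1$. Let $\Phi_n$ consist of the members of $\Psi_n(\infty)$ that vanish at infinity. For $\varphi\in\Phi_2$ we put $\varphi^{-1}(u):=\inf\{x:\varphi(x)\le u\}$.

By [11, 19], each $\varphi\in\Phi_n$ is the *Williamson-$n$-transform* $\varphi(x)=\mathbb E[(1-x/R)_+^{n-1}]$ of a positive random variable $R$, whose law is given by

$$\mathbb P(R\le x)=1-\sum_{k=0}^{n-1}\frac{x^k}{k!}\,\varphi_{[k]}(x).\tag{1}$$

The next statement is the characterization of $\ell_1$-norm symmetric laws in [11, Sections 2 and 3], applied to the conditional law given an event.

**Lemma 2.1 ([11]).** *Let $\vec X$ take values in $(0,\infty)^n$, and let $E$ be an event with $\mathbb P(\vec X>\vec x,E)=h(|\vec x|)$ for all $\vec x\ge0$. Then $h$ is $n$-monotone. Given $E$, the vector $\vec X/|\vec X|$ is uniform on the unit simplex and independent of $R:=|\vec X|$. Moreover,*

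$$h(t)=\mathbb E\big[(1-t/R)_+^{n-1};E\big],\qquad \mathbb P(R\in dt,E)=\frac{(-1)^nt^{n-1}}{(n-1)!}\,dh^{(n-1)}(t).$$

Consider a tree with root $0$ and leaves $1,\dots,d$, in which every inner node $v$ has at least two children and a generator $\varphi_v\in\Phi_2$. Let $n_v$ be the number of leaves below $v$, with $n_i=1$ for a leaf. Let $L$ be the number of levels of inner nodes. Put $C_i(\vec u):=u_i$ for leaves and

$$C_v:=\varphi_v\Big(\sum_{w\text{ child of }v}\varphi_v^{-1}(C_w)\Big),\qquad C:=C_0.\tag{2}$$

If $C$ is a copula, it is called a *hierarchical Archimedean copula*. In the *two-level case* the root has $J\ge2$ children, which correspond to groups of $d_1,\dots,d_J$ leaves with generators $\varphi_1,\dots,\varphi_J$. For a group of size one the generator is immaterial, and we take $\varphi_j:=\varphi_0$.

### 2.2 Overview of known and new results

For two levels, [9] uses the following conditions.

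- $(O_0)$: $\varphi_0\in\Phi_d$.
- $(O_1)$: $\varphi_0$ is the Laplace transform of a positive random variable $M$.
- $(O_2)$: as $(O_1)$, with $M$ taking values in $\mathbb N$.
- $(I_1)$: $\varphi_j=\varphi_0\circ g_j$ with $g_j$ a $d_j$-alternating bijection of $[0,\infty)$.
- $(I_0)$: $\varphi_j=\varphi_0\circ(-\log)\circ h_j$ with $h_j\in\Phi_{d_j}$ strictly positive.

To state our conditions, give each inner node a label $\lambda_v\in\{0,1\}$. If $\lambda_v=0$, put $b_v:=\infty$ and $\ell_v(x):=x$. If $\lambda_v=1$, put $b_v:=1$ and $\ell_v(x):=1-e^{-x}$. Define

$$\psi_v:=\varphi_v\circ\ell_v^{-1},\qquad s\oplus_v t:=s+t-\lambda_vst,$$

so that $\ell_v(x+y)=\ell_v(x)\oplus_v\ell_v(y)$. We require that the labels can be chosen such that:

- **(O)** $\psi_0\in\Psi_d(b_0)$.
- **(I)** For each inner node $w$ with parent $v$, we have $\psi_w=\psi_v\circ\gamma_w$ for an $n_w$-alternating function $\gamma_w:[0,b_w)\to[0,b_v]$.

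With two levels and all labels zero, this is $O_0\cap I_1$, except that $g_j$ may be bounded. With $\lambda_0=1$ and the other labels zero, it contains $O_2\cap I_0$: take $\psi_0(s)=\mathbb E[(1-s)^M]$ and $\gamma_j=1-h_j$. Here (O) asks only that $z\mapsto\varphi_0(-\log z)$ be absolutely monotone of order $d$, and $h_j$ may have zeros.

Known results ($\diamond$) and new ones ($*$) compare as follows.

- $\diamond$ [9] simulates under $O_1\cap I_1$ and under $O_2\cap I_0$, extending [10] and [2].
- $\diamond$ [17] shows that $O_0\cap I_1$ is sufficient. Sufficiency in the two-level case with $\lambda_0=1$ is a consequence of the distortion theorem of [13]. Neither argument yields an algorithm.
- $\diamond$ [20] provides conditional sampling for sufficiently smooth generators.
- $*$ Theorem 3.3 simulates under (O) and (I), on any tree.
- $*$ Theorem 3.7 simulates every two-level copula of the form (2).

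### 2.3 Existing algorithms and idea for relaxation

The algorithms of [9] draw a frailty $M$, given which the groups are independent. One can view $M$ as the rate of a Poisson process, of which a copula in dimension $d$ uses only the first $d$ arrivals. These arrivals have an analogue for generators of finite order, although the rate does not.

A *list of order $n$ on $(0,b)$* is a random vector $T_1\le\dots\le T_n$ with entries in $(0,b)\cup\{\infty\}$. Lists with fewer entries are padded with $\infty$, and $T_0:=0$. For $\psi\in\Psi_n(b)$ we call $\vec T$ a *$\psi$-list* if, for all $t\in(0,b)$ and $0\le k\le n-1$,

$$\mathbb P\big(T_1\in dt_1,\dots,T_k\in dt_k,\ T_k\le t<T_{k+1}\big)=\psi_{[k]}(t)\,dt_1\cdots dt_k\tag{3}$$

on the set $0<t_1<\dots<t_k\le t$. For $k=0$ this reads $\mathbb P(T_1>t)=\psi(t)$. If $b<\infty$, then (3) extends to $t=b$ by taking limits.

Condition (3) is a truncated form of the order statistic property [3], and its connection with $\ell_1$-norm symmetric laws is well known [1, 11]. The following lemma is essentially Williamson's theorem [19] in this language.

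**Lemma 2.2 (Lists).** *Let $\psi\in\Psi_n(b)$ and $\nu:=-d\psi_{[n-1]}$ on $(0,b)$. A $\psi$-list of order $n$ exists and is unique in law. It is obtained by drawing one of the following* types.

- *Type $l\in\{0,\dots,n-1\}$ has probability $\psi_{[l]}(b)\,b^l/l!$. The finite entries are then $l$ sorted iid uniform points in $(0,b)$. If $b=\infty$, only $l=0$ occurs.*
- *Type $r\in(0,b)$ has probability $r^{n-1}\nu(dr)/(n-1)!$. The entries are then $n-1$ sorted iid uniform points in $(0,r)$, followed by $r$.*

*Given its type, the list is a $(1-s/b)^l$-list or a $(1-s/r)_+^{n-1}$-list, and $\psi$ is the corresponding mixture of these functions of $s$.*

*Furthermore, the first $n'\le n$ entries form a $\psi$-list of order $n'$. The $n$ smallest entries of a $\psi$-list and an independent $\chi$-list, both of order $n$, form a $\psi\chi$-list.*

*Proof.* Repeated integration from $t$ to $b$ gives

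$$\psi_{[k]}(t)=\sum_{l=k}^{n-1}\psi_{[l]}(b)\frac{(b-t)^{l-k}}{(l-k)!}+\int_{(t,b)}\frac{(r-t)^{n-1-k}}{(n-1-k)!}\,\nu(dr),$$

where terms with $l\ge1$ are absent if $b=\infty$. Taking $k=0$ and $t\downarrow0$ shows that the type probabilities sum to one. For $m$ iid uniform points in $(0,a)$ and $t<a$, the density on the left of (3) is $\frac{m!}{(m-k)!}a^{-m}(a-t)^{m-k}$ if $k\le m$, and zero otherwise. Averaging over the types reproduces the display, which proves (3).

For uniqueness, let $A\subset\{0<t_1<\dots<t_k\le s\}$ and $s\le t<b$. Then (3) prescribes $\mathbb P((T_1,\dots,T_k)\in A,\,T_{k+1}>t)$. Letting $t\uparrow b$ determines the law on lists with exactly $k<n$ finite entries, all distinct. Taking $k=n-1$ and differences in $t$ determines it on lists with $n$ distinct finite entries. By the construction above, these parts have total mass one.

The claim on truncation is immediate from (3). For the merged list, summing over the origins of $t_1,\dots,t_k$ gives the density $\sum_i\binom ki\psi_{[i]}(t)\chi_{[k-i]}(t)=(\psi\chi)_{[k]}(t)$. $\square$

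## 3 Simulation algorithms for general outer generators

Section 3.1 passes a list from the root down to the leaves. Section 3.2 treats two levels without compatibility conditions, where the groups are simulated one after another.

### 3.1 Trees of any depth under (O) and (I)

We need two operations on lists. The first moves a list along an edge of the tree.

**BRANCH.** The input is a list $\vec T$ of order $n\ge2$ on $(0,b)$ and an $n$-alternating function $\gamma:[0,b')\to[0,b]$.

1. Compute the *founders* $\sigma_i:=\inf\{t<b':\gamma(t)\ge T_i\}$ for $i=1,\dots,n$, with $\inf\emptyset=\infty$.
2. For each $i<n$ with $\sigma_i<\infty$, independently draw a $\chi_{\sigma_i}$-list of order $n-1$ on $(0,b'-\sigma_i)$, where $\chi_\sigma(s):=\gamma'(\sigma+s)/\gamma'(\sigma)$. Add $\sigma_i$ to its entries. The resulting points are the *offspring* of $\sigma_i$.
3. Return the $n$ smallest points among all founders and offspring.

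This is a finite-order version of the decomposition of a Poisson sample according to the jumps of a subordinator, see [14]. Generating only the finitely many points that affect the output is in the spirit of [4].

**Lemma 3.1 (Branching).** *If $\vec T$ is a $\psi$-list, then $\psi\circ\gamma\in\Psi_n(b')$ and BRANCH returns a $\psi\circ\gamma$-list.*

*Proof.* For $k\le n-1$, Faà di Bruno's formula reads

$$(\psi\circ\gamma)_{[k]}(t)=\sum_\pi\psi_{[\#\pi]}(\gamma(t))\prod_{B\in\pi}\gamma'_{[\#B-1]}(t),\tag{4}$$

where $\pi$ runs through the partitions of $\{1,\dots,k\}$. If $\gamma$ reaches $b$, its derivatives vanish from there on, and (4) remains valid. All terms are non-negative, non-increasing and right-continuous, and they are locally Lipschitz for $k\le n-2$. Hence $\psi\circ\gamma\in\Psi_n(b')$.

Step 2 is almost surely well defined. Indeed, $\gamma'(\sigma_i)=0$ forces $T_i=\sup\gamma$, and for $i<n$ the law of $T_i$ has no finite atom by Lemma 2.2.

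Fix $t<b'$ and $k\le n-1$. The output has exactly $k$ points in $(0,t]$ if and only if the pool of founders and offspring does. In that case there are $m\le n-1$ founders in $(0,t]$, each with at most $n-2$ offspring there. So (3) applies to every list involved.

We have $\sigma_i\le t$ if and only if $T_i\le\gamma(t)$. By a change of variables, the founders in $(0,t]$ therefore have the density

$$\psi_{[m]}(\gamma(t))\prod_{i=1}^m\gamma'(\sigma_i)$$

on the event that there are $m$ of them. On the event that a founder $\sigma$ has exactly $j-1$ offspring in $(\sigma,t]$, these have the constant conditional density $\gamma'_{[j-1]}(t)/\gamma'(\sigma)$. The factors $\gamma'(\sigma_i)$ cancel.

Given points $t_1<\dots<t_k$, their possible genealogies correspond bijectively to the partitions of $\{1,\dots,k\}$, the least element of each block being its founder. Summing the densities gives the right side of (4), which proves (3) for the output. $\square$

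The second operation divides a list between two sets of siblings. Let $\lambda\in\{0,1\}$, $b=1/\lambda$ and $s\oplus t=s+t-\lambda st$.

**CUT.** The input is a list $\vec T$ of order $n=n_1+n_2$ on $(0,b)$, where $n_1,n_2\ge1$.

1. Put $\vec T':=(T_1,\dots,T_{n_1})$ and $\rho:=T_{n_1}$.
2. Form a pool of the points $(T_i-\rho)/(1-\lambda\rho)$, for all $i>n_1$ with $T_i<\infty$. If $\lambda=1$, add one new independent uniform point in $(0,1)$ for each finite entry of $\vec T'$.
3. Let $\vec T''$ consist of the $n_2$ smallest points of the pool. Return $(\vec T',\vec T'')$.

For $\lambda=0$ this is the Dirichlet aggregation known from Liouville copulas [12].

**Lemma 3.2 (Cutting).** *Let $\vec T$ be a $\psi$-list. There are random functions $\xi\in\Psi_{n_1}(b)$ and $\zeta\in\Psi_{n_2}(b)$, given which $\vec T'$ is a $\xi$-list and $\vec T''$ is an independent $\zeta$-list, such that*

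$$\mathbb E[\xi(s_1)\zeta(s_2)]=\psi(s_1\oplus s_2)\qquad\text{for all finite }s_1,s_2\in[0,b].\tag{5}$$

*Proof.* By Lemma 2.2 we may condition on the type of $\vec T$.

Suppose the type is $l\le n-1$. If $\lambda=0$, then $l=0$, all lists are empty, and $\xi=\zeta=\psi=1$. Let $\lambda=1$. If $l<n_1$, the pool consists of $l$ new uniform points. If $l\ge n_1$, then given $\vec T'$ it consists of $l-n_1$ rescaled uniform points and $n_1$ new ones. In both cases the pool is a sample of $l$ iid uniform points, independent of $\vec T'$. So $\xi(s)=\zeta(s)=(1-s)^l$, and (5) follows from $1-s_1\oplus s_2=(1-s_1)(1-s_2)$.

Suppose the type is $r\in(0,b)$. Then $\rho/r$ has the $\mathrm{Beta}(n_1,n_2)$ law. Given $\rho$, the list $\vec T'$ has type $\rho$, and the rescaled points form an independent list of order $n_2$ and type $r':=(r-\rho)/(1-\lambda\rho)$. By the merging rule of Lemma 2.2 we can take

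$$\xi(s)=(1-s/\rho)_+^{n_1-1},\qquad\zeta(s)=(1-\lambda s)^{n_1}(1-s/r')_+^{n_2-1}.$$

If $\lambda s_2=1$, both sides of (5) vanish. Otherwise put $a:=1-\lambda s_2>0$. The left side of (5) equals

$$\frac{1}{B(n_1,n_2)\,r^{n-1}}\int_0^r a^{n_1}(\rho-s_1)_+^{n_1-1}(r-s_2-a\rho)_+^{n_2-1}\,d\rho.$$

The integrand vanishes for $\rho\ge r$, so we may integrate over $(0,\infty)$. Substituting $z=a(\rho-s_1)$ gives

$$\frac{1}{B(n_1,n_2)\,r^{n-1}}\int_0^\infty z^{n_1-1}\big(r-(s_1\oplus s_2)-z\big)_+^{n_2-1}\,dz=\Big(1-\frac{s_1\oplus s_2}{r}\Big)_+^{n-1},$$

as required. $\square$

For a non-empty set $W$ of children of a node $v$, put $n_W:=\sum_{w\in W}n_w$. For a list $\vec T$ of order $n_W$ on $(0,b_v)$, define the recursive procedure **SAMPLE**$(W,\vec T)$ as follows.

- If $W$ consists of one leaf $i$, set $U_i:=\psi_v(T_1)$, where $\psi_v(\infty):=0$.
- If $W$ consists of one inner node $w$, apply BRANCH with $\gamma_w$ to $\vec T$. Call SAMPLE with the children of $w$ and the resulting list.
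- Otherwise split $W$ into $W_1$ and $W_2$, whose cardinalities differ by at most one. Apply CUT with $\lambda_v$, $n_{W_1}$ and $n_{W_2}$. Call SAMPLE$(W_1,\vec T')$ and SAMPLE$(W_2,\vec T'')$, using independent randomness.

**Theorem 3.3 (Simulation under (O) and (I)).** *Assume (O) and (I). Draw a $\psi_0$-list of order $d$ and call SAMPLE with the children of the root. Then the output $\vec U$ has distribution function $C$, so in particular $C$ is a copula.*

*The algorithm can be implemented with at most $Ld$ draws of a type, at most $Ld$ inversions of the functions $\gamma_w$, $d$ evaluations of the functions $\psi_v$, and $O(Ld\log d)$ further elementary operations and uniform draws.*

*Proof.* Fix $\vec u\in(0,1]^d$. For a leaf $i$ with parent $v$, put $Z_i:=\psi_v^{-1}(u_i)$. For an inner node $v$, put $\Gamma_v:=\bigoplus_w Z_w$, where $w$ runs through the children of $v$ and the operation is $\oplus_v$. If $v\ne0$, put $Z_v:=\gamma_v(\Gamma_v)$. These numbers are finite, since each $\gamma_v$ is concave.

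We first check by induction that $C_v(\vec u)=\psi_v(\Gamma_v)$. For each child $w$ of $v$ we have $C_w(\vec u)=\psi_v(Z_w)$, by definition for a leaf and by (I) and the induction hypothesis otherwise. If all these values are positive, then $Z_w=\ell_v(\varphi_v^{-1}(C_w(\vec u)))$, and the claim follows from (2). If one of them is zero, then $C_v(\vec u)$ and $\psi_v(\Gamma_v)$ both vanish.

Next we show that, for every $\psi\in\Psi_{n_W}(b_v)$ and every $\psi$-list $\vec T$, the output of SAMPLE$(W,\vec T)$ satisfies

$$\mathbb P\big(U_i<u_i\text{ for all leaves $i$ in or below }W\big)=\psi\Big(\bigoplus_{w\in W}Z_w\Big).\tag{6}$$

We use induction on the depth of the recursion.

- For a single leaf, $U_i<u_i$ is equivalent to $T_1>Z_i$, which has probability $\psi(Z_i)$.
- For a single inner node $w$, Lemma 3.1 and the induction hypothesis give the probability $(\psi\circ\gamma_w)(\Gamma_w)=\psi(Z_w)$.
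- Otherwise, condition on $\xi$ and $\zeta$ from Lemma 3.2. The two calls are then independent, so the probability is $\mathbb E[\xi(\bigoplus_{W_1}Z_w)\,\zeta(\bigoplus_{W_2}Z_w)]$. By (5) this is the right side of (6).

At the root, (6) gives $\mathbb P(\vec U<\vec u)=\psi_0(\Gamma_0)=C(\vec u)$. Since $C$ is continuous, it is the distribution function of $\vec U$.

It remains to count operations. Sorted uniform points can be generated in increasing order at constant cost each: the least of $m$ uniform points in $(a,r)$ is distributed as $r-(r-a)V^{1/m}$ with $V$ uniform. Hence CUT costs $O(n)$, and all cuts at a node $v$ cost $O(n_v\log n_v)$.

For BRANCH, keep the next founder and the next offspring of each started family in a priority queue, and stop after $n$ extractions. Each extraction causes at most two insertions. This takes at most $n$ inversions, at most $n-1$ type draws and $O(n\log n)$ operations. Finally, the sum of $n_v$ over all inner nodes is at most $Ld$. $\square$

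**Remark 3.4 (The univariate draws).** The cost of a type draw depends on the generators. Put $\nu_\gamma:=-d\gamma'_{[n-2]}$. By Lemma 2.2, the last offspring of $\sigma$, if finite, has the law

$$\frac{(y-\sigma)^{n-2}}{(n-2)!\,\gamma'(\sigma)}\,\nu_\gamma(dy),\qquad y>\sigma.$$

So all these draws along one edge are tilts of a single measure. If $\gamma'(t)=\int e^{-tz}\kappa(dz)$, then (3) shows that the offspring can instead be taken from a Poisson process started at $\sigma$, whose rate has the law $e^{-\sigma z}\kappa(dz)/\gamma'(\sigma)$.

**Example 3.5 (Negative dependence between groups).** On any tree, let $\varphi_0(x)=(1-x)_+^{-1/\theta_0}$ with $-1/(d-1)\le\theta_0<0$. At the other inner nodes let $\varphi_w(x)=(1+x)^{-1/\theta_w}$, with $\theta_w>0$ non-decreasing towards the leaves. Take all labels zero. For $w$ with parent $v$ we get

$$\gamma_w(t)=\big|(1+t)^{\theta_v/\theta_w}-1\big|,\qquad\chi_\sigma(s)=\Big(1+\frac{s}{1+\sigma}\Big)^{\theta_v/\theta_w-1},$$

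so (O) and (I) hold. The type of the root list is $\mathrm{Beta}(d,1-d-1/\theta_0)$, to be read as the constant $1$ if $\theta_0=-1/(d-1)$. The offspring of $\sigma$ form a Poisson process whose rate is gamma distributed with shape $1-\theta_v/\theta_w$ and scale $1/(1+\sigma)$. There are no offspring if $\theta_v=\theta_w$. Every step is thus explicit.

**Example 3.6 (Label one).** Take two levels with all $d_j\ge2$, let $a\in(0,1)$, and put

$$\varphi_0(x)=\Big(\frac{e^{-x}-a}{1-a}\Big)_+^{d-1},\qquad\gamma_j(t)=1-(1-t)_+^{d_j-1},\qquad\varphi_j=\psi_0\circ\gamma_j,$$

with $\lambda_0=1$ and $\lambda_j=0$. The root list has the constant type $1-a$. The offspring of $\sigma$ are $d_j-2$ uniform points in $(\sigma,1)$ and the point $1$. So only uniform variables are needed.

Conditions $O_1$ and $O_2$ fail because $\varphi_0$ has zeros. Condition $I_1$ fails because $\varphi_0^{-1}\circ\varphi_j(t)=-(d_j-1)\log(1-t)$ is strictly convex near zero. The example therefore lies outside both lemmas of [9] and outside $O_0\cap I_1$.

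### 3.2 Two levels without compatibility conditions

We now assume only that the two-level function $C$ is a copula. The algorithm is a conditional distribution method for the radial variables of the model in [16], with Bell polynomials as in [7, 20]. What has to be proved is that the necessary derivatives exist automatically, and that singular components obey a simple rule.

Put $\omega_j:=\varphi_j^{-1}(0)\in(0,\infty]$ and $g_j:=\varphi_0^{-1}\circ\varphi_j$. Then $g_j$ is an increasing homeomorphism from $[0,\omega_j)$ onto $[0,\omega_0)$. The proof below shows that $g_j^{(d_j-1)}$ exists on $(0,\omega_j)$ and has locally bounded variation. Let $N_j$ be the Lebesgue null set on which it has no finite two-sided derivative. With the partial Bell polynomials $B_{n,l}$, define

$$p_{j,t}(z):=\begin{cases}\sum_{l=1}^{d_j}B_{d_j,l}\big(g_j'(t),g_j''(t),\dots\big)\,z^l,&t\notin N_j,\\[2pt] z,&t\in N_j.\end{cases}$$

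Let $D$ denote differentiation. All functions $\eta_j$ below are set to zero at infinity.

**Theorem 3.7 (Simulation of every two-level copula).** *Assume that the two-level function $C$ is a copula. Put $\eta_1:=\varphi_0$, and perform the following steps for $j=1,\dots,J$.*

1. *Draw $R_j$ with Williamson-$d_j$-transform $\eta_j\circ g_j$.*
2. *If $j<J$ and $R_j<\omega_j$, put*
$$\eta_{j+1}(s):=\frac{(p_{j,R_j}(D)\eta_j)(g_j(R_j)+s)}{(p_{j,R_j}(D)\eta_j)(g_j(R_j))}.\tag{7}$$
3. *If $j<J$ and $R_j=\omega_j$, put $\eta_{j+1}(s):=e^{-ms}$, where $m:=\lim_{z\to\infty}\log\big(\varphi_0(z)/\varphi_0(z+1)\big)$.*

*These steps are almost surely well defined. Let $\vec S_1,\dots,\vec S_J$ be uniform on the unit simplices in $\mathbb R^{d_1},\dots,\mathbb R^{d_J}$, independent of each other and of the $R_j$. Then $(\varphi_1(R_1\vec S_1),\dots,\varphi_J(R_J\vec S_J))$, with the generators applied componentwise, has distribution function $C$.*

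*Given the derivatives of $\varphi_0$ and $g_j$ and a test for membership in $N_j$, an update (7) and an evaluation of the distribution function (1) of $R_j$ each cost $O(d^3)$ arithmetic operations.*

*Proof.* Let $\vec U\sim C$, and put $\vec X_j:=\varphi_j^{-1}(\vec U_j)$ componentwise and $R_j:=|\vec X_j|$. Then $\vec X$ has positive components and survival function $\varphi_0(\sum_kg_k(|\vec x_k|))$. Define the $\eta_j$ from these $R_j$ by the stated rules. We prove by induction that, almost surely, $\eta_j$ vanishes on $[\omega_0,\infty]$ and

$$\mathbb P\big(\vec X_k>\vec x_k\text{ for all }k\ge j\ \big|\ \vec X_1,\dots,\vec X_{j-1}\big)=\eta_j\Big(\sum_{k\ge j}g_k(|\vec x_k|)\Big).\tag{8}$$

By Lemma 2.1, this shows that step 1 and the vectors $\vec S_j$ reproduce the conditional law of each $\vec X_j$, which gives the distributional claim. For $j=1$, (8) is clear.

Let $\mathcal B_n$ denote the right-continuous functions on an open interval whose $n$-th distributional derivative is a locally finite signed measure. It contains the $n$-monotone functions. For $f\in\mathcal B_n$, the derivatives of order at most $n-2$ are locally Lipschitz, and $f^{(n-1)}$ has locally bounded variation. Let $n\ge2$, and let $g\in\mathcal B_n$ be strictly monotone with $g'$ locally bounded away from zero. Then the chain rule shows that $g^{-1}\in\mathcal B_n$, and that $f\circ g\in\mathcal B_n$ for $f\in\mathcal B_n$.

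Fix $j$, and write $n=d_j$, $g=g_j$ and $\eta=\eta_j$.

*Step 1: $g\in\mathcal B_n$ on $(0,\omega_j)$, with $g'$ locally bounded away from zero.* For $n=1$ we have $g(t)=t$, so let $n\ge2$. Apply Lemma 2.1 to the unconditional law of $\vec X_j$ and an event $\{X_i>y\}$, with $i$ in another group. It shows that $\varphi_0(g(\cdot)+s)$ is $n$-monotone for every $s\in[0,\omega_0)$.

Average over $s$ against a smooth density that is positive exactly on $(0,\varepsilon)$, where $\varepsilon<\omega_0$. We obtain an $n$-monotone function $\tilde\varphi\circ g$, where $\tilde\varphi$ is smooth and $\tilde\varphi'<0$ on $(0,\omega_0)$. On $(0,\omega_j)$ the function $\tilde\varphi\circ g$ is convex and strictly decreasing, so its derivative is locally bounded away from zero. The claim follows from $g=\tilde\varphi^{-1}\circ(\tilde\varphi\circ g)$.

In Steps 2 and 3 we assume $j<J$ and work under the conditional law (8). Let $\vec Y$ collect the groups after $j$, and put $s(\vec y):=\sum_{k>j}g_k(|\vec y_k|)$.

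*Step 2: $\eta\in\mathcal B_{n+1}$ on $(0,\infty)$.* Rectangle probabilities of one component of $\vec X_j$ and one of $\vec Y$ are non-negative. Hence $\eta$ is midpoint convex on $[0,2\omega_0)$. It is bounded and vanishes on $[\omega_0,\infty)$, so it is convex. This settles $n=1$.

Let $n\ge2$ and $0\le s<s'<\omega_0$. Choose $y,y'$ with $g_{j+1}(y)=s$ and $g_{j+1}(y')=s'$. Lemma 2.1 with $E=\{y<Y_1\le y'\}$ shows that

$$t\mapsto\eta(g(t)+s)-\eta(g(t)+s')$$

is $n$-monotone. Divide by $s'-s$ and let $s'\downarrow s$. By convexity, the quotients converge locally boundedly on $(0,\omega_j)$ to $-\eta'(g(\cdot)+s)$. The $n$-th distributional derivative of this limit has a fixed sign, so it is a measure. Composing with $g^{-1}$ gives $\eta'\in\mathcal B_n$ on $(s,\omega_0+s)$. These intervals cover $(0,2\omega_0)$, and $\eta$ vanishes beyond $\omega_0$, which proves the claim.

*Step 3: the update on $\{R_j<\omega_j\}$.* Put $h_s(t):=\eta(g(t)+s)$. Apply Lemma 2.1 to all events $\{\vec Y>\vec y\}$. It shows that $\vec X_j/R_j$ is independent of $(R_j,\vec Y)$, and that

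$$\mathbb P(R_j\in dt,\ \vec Y>\vec y)=\frac{(-1)^nt^{n-1}}{(n-1)!}\,dh^{(n-1)}_{s(\vec y)}(t).\tag{9}$$

Let $\mu$ be the singular part of $dg^{(n-1)}$ on $(0,\omega_j)$. By de la Vallée Poussin's theorem [18, Chapter IV], the singular part of a function of bounded variation is carried by the set where it has no finite derivative. So $\mu$ is carried by $N_j$.

Let $n\ge2$ and $s<\infty$. By Faà di Bruno's formula, $h_s^{(n-1)}$ is the sum of $\eta'(g+s)\,g^{(n-1)}$ and a polynomial in the functions $\eta^{(l)}(g+s)$, $l\le n-1$, and $g^{(i)}$, $i\le n-2$. By Steps 1 and 2, the latter functions are locally Lipschitz. Hence the singular part of $dh_s^{(n-1)}$ is $\eta'(g+s)\,d\mu$. Since $g$ is locally bi-Lipschitz, the chain rule holds almost everywhere, and the density of the absolutely continuous part is given by Faà di Bruno's formula of order $n$. Altogether,

$$dh_s^{(n-1)}(t)=(p_{j,t}(D)\eta)(g(t)+s)\,\big(dt+\mu(dt)\big)\qquad\text{on }(0,\omega_j).$$

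This also holds for $n=1$, with $\mu=0$.

Insert this into (9) and compare with $\vec y=0$. The denominator in (7) is then almost surely non-zero, and for each $\vec y$,

$$\mathbb P(\vec Y>\vec y\mid R_j)=\eta_{j+1}(s(\vec y))\qquad\text{almost surely on }\{R_j<\omega_j\}.$$

If $s(\vec y)=\infty$, both sides are zero. Both sides are right-continuous in $\vec y$, so the identity holds for all $\vec y$ simultaneously. Clearly $\eta_{j+1}$ vanishes on $[\omega_0,\infty]$.

*Step 4: the boundary.* We have $R_j\le\omega_j$ by (1), so it remains to treat $R_j=\omega_j<\infty$. Here we use the unconditional law, and we let $\vec Y$ and $s(\vec y)$ refer to all groups other than $j$. Put $h_s(t):=\varphi_0(g(t)+s)$.

If $\omega_0<\infty$, then $h_s$ vanishes near $\omega_j$ for each $s>0$. By Lemma 2.1, $\mathbb P(R_j=\omega_j,\vec Y>\vec y)=0$ for all $\vec y>0$. Hence $\mathbb P(R_j=\omega_j)=0$.

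Let $\omega_0=\infty$ and $\mathbb P(R_j=\omega_j)>0$. Lemma 2.1 and dominated convergence give

$$\lim_{t\uparrow\omega_j}\frac{h_{s(\vec y)}(t)}{(1-t/\omega_j)^{n-1}}=\mathbb P(R_j=\omega_j,\ \vec Y>\vec y).$$

Since $g(t)\to\infty$, it follows that

$$\mathbb P(\vec Y>\vec y\mid R_j=\omega_j)=e(s(\vec y)),\qquad e(s):=\lim_{z\to\infty}\frac{\varphi_0(z+s)}{\varphi_0(z)}.$$

The function $e$ is multiplicative and non-increasing. Because the left side is a survival function, $e(0+)=1$ and $e(s)\to0$ as $s\to\infty$. Thus $e(s)=e^{-ms}$ with $m\in(0,\infty)$ as stated.

Given $R_j=\omega_j$, the other groups are therefore independent of each other. By Lemma 2.1 they are also independent of $\vec X_j/R_j$. Conditioning further on $\vec X_1,\dots,\vec X_j$ does not change the law of the later groups, which proves (8) for $j+1$ on this event. This completes the induction.

*Step 5: cost.* Once $\eta_j$ is exponential, it remains so. Until then, we claim that $\eta_j=q(D)\varphi_0(c+\cdot)$ for a number $c\ge0$ and a polynomial $q$ of degree at most $d_1+\dots+d_{j-1}$, with $\varphi_0\in\mathcal B_{\deg q+1}$ on $(c,\infty)$. This is true for $j=1$.

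For $j<J$, Step 2 gives $\eta_j\in\mathcal B_{d_j+1}$. Solving the equation $\eta_j=q(D)\varphi_0(c+\cdot)$ repeatedly for its highest derivative yields $\varphi_0\in\mathcal B_{\deg q+d_j+1}$ on $(c,\infty)$. So (7) replaces $c$ by $c+g_j(R_j)$ and $q$ by a multiple of $q\,p_{j,R_j}$, which proves the claim. For $j=J$ we have $\eta_J=(\eta_J\circ g_J)\circ g_J^{-1}\in\mathcal B_{d_J}$ on $(0,\omega_0)$, and the same argument provides the derivatives of $\varphi_0$ needed in (1).

The table of Bell polynomials costs $O(d_j^3)$ operations by the standard recursion. The remaining sums and the product of polynomials cost $O(d^2)$. $\square$

**Example 3.8 (An outer generator outside $\Phi_d$).** Let $J=d_1=d_2=2$, and put

$$\varphi_0(x)=\exp\big(4-4e^x\big),\qquad\varphi_1=\varphi_2=e^{-\gamma},\qquad\gamma(t)=\min\{t,(1+t)/2\}.$$

Then $\varphi_0(g_1(t_1)+g_2(t_2))=f(\gamma(t_1),\gamma(t_2))$ with $f(s_1,s_2)=\exp(-s_1-s_2-s_1s_2/4)$. For $y=(1+s_1/4)(1+s_2/4)\ge1$ we compute

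$$\partial_1^2\partial_2^2f=(y^2-y+1/8)\,f>0.$$

So $f(x_1+x_2,x_3+x_4)$ is a survival function, and by Lemma 2.1 it follows that $f(s_1,s_2)=\mathbb E[(1-s_1/Q_1)_+(1-s_2/Q_2)_+]$ for positive random variables $Q_1,Q_2$. Since $(1-\gamma/r)_+\in\Phi_2$ for all $r>0$, the function $C$ is a copula.

However, $\varphi_0^{(4)}(0)=-20$. Thus $\varphi_0\notin\Phi_4$, and by Lemma 3.1 condition (O) fails for either label. The copula also has no density, since (1) gives $\mathbb P(R_1=1)=1/(2e)$.

Theorem 3.7 applies with $N_1=\{1\}$. Given $R_1$, the variable $R_2$ has the Williamson-2-transform

$$x\mapsto\big(1+\gamma(x)/4\big)^k\exp\big\{-\big(1+\gamma(R_1)/4\big)\gamma(x)\big\},$$

where $k=1$ if $R_1=1$ and $k=2$ otherwise.

## 4 Conclusion

Complete monotonicity of the outer generator is not needed for exact simulation. Under the finite-order conditions (O) and (I), a list of $d$ arrival times replaces the frailty, and two operations carry it through a tree of any depth. For two levels no compatibility condition is needed at all, at the price of working with derivatives of high order and, in general, numerical inversion.

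Copulas with three or more levels that violate (O) or (I) are not covered by our theorems. For sufficiently smooth generators, conditional sampling as in [20] applies to them. The non-smooth case remains open.
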